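# Fixed-Step Methods Are Polynomially Suboptimal for Convex Simple Bilevel Problems: Exact Exponents for the Best of $m$ Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

In single-level convex minimization, the optimal first-order rates are attained by methods whose coefficients are fixed before the run. We show that this fails for weak optimal solutions of convex simple bilevel problems on compact domains, and we determine how much tuning can recover. Suppose that $m$ fixed-step methods are prepared in advance and the best output is chosen in hindsight. For fixed $m$, known problem constants and accuracy $\epsilon$ at both levels, the optimal dimension-free gradient complexity is $\Theta(\epsilon^{-2-2/u_m})$ for Lipschitz problems and $\Theta(\epsilon^{-1/2-1/(2u_m)})$ for smooth problems. Here $u_m=1,\frac32,\frac{11}6,\frac{19}9,\dots$ is an explicit sequence within distance one of $\sqrt m$. In particular, no single fixed-step method improves the rates $\epsilon^{-4}$ and $\epsilon^{-1}$ of regularization methods. The lower bound holds on a known box, with a known linear upper-level objective and a known lower-level optimal value. The matching algorithm forms $m$ fixed convex combinations of $m$ penalized solutions.

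## 1 Introduction

We consider the simple bilevel problem

$$
\min_{x\in\mathcal Z} f(x)\quad\text{s.t.}\quad x\in\mathop{\arg\min}_{z\in\mathcal Z} g(z), \tag{1}
$$

with convex $f,g$ and a compact convex set $\mathcal Z\subset\mathbb R^n$. Write $f^*$ for its optimal value and $g^*=\min_{\mathcal Z}g$. Zhang, Chen, Xu and Zhang [18] proved that zero-respecting first-order algorithms cannot control $|f(\hat x)-f^*|$. The usual goal is therefore an *$(\epsilon_f,\epsilon_g)$-weak optimal solution*, by which we mean a point satisfying

$$
\hat x\in\mathcal Z,\qquad f(\hat x)-f^*\le\epsilon_f,\qquad g(\hat x)-g^*\le\epsilon_g .
$$

For $\epsilon_f=\epsilon_g=\epsilon$, their algorithm FC-BiO finds such a point with $\tilde O(\epsilon^{-2})$ queries for Lipschitz problems and $\tilde O(\epsilon^{-1/2})$ queries for smooth problems. These are the single-level rates up to logarithms. Regularization methods, which take gradient steps on a weighted sum of $f$ and $g$, have the much weaker guarantees $O(\epsilon^{-4})$ and $O(\epsilon^{-1})$.

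The two approaches differ in their use of feedback. FC-BiO compares function values in every step and again in its outer bisection. In a regularization method, the step sizes, momentum and weights can all be written down in advance. We call such a fixed-step method a *schedule*. For a single level, schedules already attain the optimal rates, so one may hope to simplify FC-BiO to a schedule, or to a few schedules from which the user picks the best. The complexity lower bounds of [18] do not decide this, because one of the two objectives vanishes in each of their hard instances.

We determine how far such a simplification can go. Let $\mathsf T_m$ be the number of gradient calls needed by the best collection of $m$ schedules, when only one of them has to succeed on each instance. For fixed $m$ and fixed problem constants, we prove that as $\epsilon\to0$:

1. $\mathsf T_m=\Theta(\epsilon^{-2-2/u_m})$ for Lipschitz problems;
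2. $\mathsf T_m=\Theta(\epsilon^{-1/2-1/(2u_m)})$ for smooth problems.

The numbers $u_m$ come from a piecewise linear recursion (Definition 3.3). The first exponents of $1/\epsilon$ are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | FC-BiO |
|---|---|---|---|---|---|---|
| $u_m$ | 1 | 3/2 | 11/6 | 19/9 | 85/36 | |
| Lipschitz | 4 | 10/3 | 34/11 | 56/19 | 242/85 | 2 |
| Smooth | 1 | 5/6 | 17/22 | 14/19 | 121/170 | 1/2 |

Our contributions are the following.

- We construct $m+1$ instances on a common box, differing only in $g$, such that no short schedule solves two of them (Theorem 4.1). The case $m=1$ shows that the known rates of regularization methods are optimal among all schedules.
- We give an algorithm, Mix-BiO, that matches this bound for every fixed $m$ (Theorem 5.1). It uses only gradients, projections onto $\mathcal Z$, and $2m$ function values at the end.
- We show that the rates of FC-BiO are attained up to polylogarithmic factors if and only if $m=\Omega\big((\log(1/\epsilon)/\log\log(1/\epsilon))^2\big)$ (Corollary 5.2).

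## 2 Related work

In this section $\epsilon_f=\epsilon_g=\epsilon$.

**Prior results on Lipschitz problems.** Kaushik and Yousefian [10] obtained $O(\epsilon^{-4})$ with an averaged, iteratively regularized subgradient method, which is a schedule. Shen, Ho-Nguyen and Kılınç-Karzan [15] obtained $O(\epsilon^{-3})$ by online learning. FC-BiO [18] reached $\tilde O(\epsilon^{-2})$.

**Prior results on smooth problems.** Samadi, Burbano and Yousefian [14] obtained $O(\epsilon^{-1})$ with a fixed regularization weight. Merchav, Sabach and Teboulle [12] and Boţ et al. [4] analyzed accelerated methods with vanishing weights. With predetermined step sizes, the iterates of all these methods are generated by schedules. Root-finding methods [9, 17, 18] reach $\tilde O(\epsilon^{-1/2})$, in some cases with stronger oracles.

Song, Shi and Jiang [16] record $\tilde O(\epsilon^{-1})$ as the best known rate for regularization without an error bound or strong convexity. Under an error bound, they also prove that their estimates for exact regularized minimizers are sharp. That result restricts the choice of one regularization parameter. Our lower bound allows arbitrary coefficients in every step.

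**Comparison with fixed-step methods for a single level.** Fixed-step methods are the class studied in performance estimation [7]. For unconstrained smooth convex minimization, one of them is exactly optimal among deterministic first-order methods in high dimension [6, 11]. Arjevani and Shamir [1] proved lower bounds for such oblivious methods, including a slowdown when the strong convexity constant is withheld. In our setting all constants are given.

We borrow three standard ideas. The zero-chains are variants of those in [13]. Exhibiting instances of which no strategy solves two is the usual route to lower bounds in advice complexity, for example for online knapsack [3]. Taking convex combinations of solutions for different multipliers is classical in Lagrangian relaxation, as in [8]. To our knowledge, the lower bounds for all $m$ and the upper bounds for $m\ge2$ are new.

## 3 Preliminaries

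Norms are Euclidean, $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$, and $a_+=\max\{a,0\}$. We place the initial point at the origin. All problem constants are positive and known.

**Assumption 3.1.** The functions $f,g:\mathbb R^n\to\mathbb R$ are convex. The set $\mathcal Z$ is compact and convex, contains the origin, and has diameter at most $D$. Moreover, $f^*-\min_{\mathcal Z}f\le\Delta$.

The number $\Delta$ plays the role of the length of the initial bisection interval of FC-BiO. We combine Assumption 3.1 with one of the next two.

**Assumption 3.2 (smooth setting).** The gradients of $f$ and $g$ are Lipschitz with constants $L_f$ and $L_g$.

**Assumption 3.3 (Lipschitz setting).** The functions $f$ and $g$ are Lipschitz with constants $C_f$ and $C_g$. Without loss of generality, $\Delta\le C_fD$.

To treat both settings together, put

$$
H=\frac{\Delta}{\epsilon_f},\qquad
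(p,Q_f,Q_g)=
\begin{cases}
\left(\frac12,\ L_fD^2/\epsilon_f,\ L_gD^2/\epsilon_g\right)&\text{(smooth)},\\[2pt]
\left(2,\ C_fD/\epsilon_f,\ C_gD/\epsilon_g\right)&\text{(Lipschitz)}.
\end{cases}
$$

We assume $H,Q_f,Q_g\ge1$. In this notation, FC-BiO has complexity $\tilde O(Q_f^p+Q_g^p)$.

An instance includes its oracles. The symbols $\partial f(x)$ and $\partial g(x)$ denote the subgradients that they return at $x$.

**Definition 3.1 (schedule).** A schedule consists of a finite sequence of operator symbols $\mathcal O_1,\dots,\mathcal O_\nu\in\{\partial f,\partial g,\Pi_{\mathcal Z}\}$ and real coefficients $\beta_{\ell,\ell'}$. On an instance, it computes

$$
v_\ell=\mathcal O_\ell\Big(\sum_{\ell'<\ell}\beta_{\ell,\ell'}v_{\ell'}\Big)\quad(1\le \ell\le\nu),
\qquad
\hat x=\sum_{\ell\le\nu}\beta_{\nu+1,\ell}\,v_\ell .
$$

Its cost is the number of calls to $\partial f$ and $\partial g$. It *solves* the instance if $\hat x$ is an $(\epsilon_f,\epsilon_g)$-weak optimal solution.

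The definition allows steps of any sign and size, unlimited memory, queries outside $\mathcal Z$, nested loops, restarts at fixed times, and weighted averaging. Projections are free.

**Definition 3.2.** Given the constants and accuracies, $\mathsf T_m$ is the least $T$ for which there are $m$ schedules of cost at most $T$ such that every instance, in every dimension, is solved by at least one of them.

The successful schedule need not be identified. A lower bound on $\mathsf T_m$ therefore applies to every rule for choosing among $m$ hyperparameter configurations or $m$ candidate outputs. With $m=2^b$, it also applies to methods that make at most $b$ binary decisions during the run and are otherwise fixed, since each sequence of decisions determines a schedule.

**Definition 3.3 (exponent sequence).** Let $u_0=0$ and $w_0(u)=u$. For $j\ge1$, define $u_j$ and $w_j:\mathbb R\to\mathbb R$ by

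$$
w_{j-1}(u_j)=1,\qquad w_j(u)=w_{j-1}(u)-(1+u_j-u)_+ . \tag{2}
$$

**Lemma 3.1.** The sequence is well defined and has the following properties.

1. Each $w_j$ is strictly increasing, $w_{j+1}\le w_j$, and $w_j(u_j)=0$.
2. We have $1=u_1<u_2<\cdots$, and $|u_m-\sqrt m|\le1$ for all $m\ge1$.

The proof is in Appendix A. For the rest of the paper, $m\ge1$ is an integer and

$$
\Lambda=H^{1/u_m}.
$$

## 4 Finding weak optimal solutions with few schedules is hard

Our main result says that, with $m$ schedules, one must pay for a lower-level accuracy of about $\epsilon_g/\Lambda$ in order to obtain accuracy $\epsilon_g$.

**Theorem 4.1.** In either setting, suppose that

$$
\Lambda\ge2^8\qquad\text{and}\qquad B:=\frac{\Lambda Q_g}{2^{17}m}\ge H. \tag{3}
$$

Then there are a box $\mathcal Z$, a linear function $f$, and functions $g_0,\dots,g_m$ with subgradient oracles, such that:

1. each $(\mathcal Z,f,g_j)$ satisfies the assumptions of the setting, and $\min_{\mathcal Z}g_j=0$;
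2. every schedule with at most $B^p$ calls to $\partial g$ solves at most one of these $m+1$ instances.

In particular, $\mathsf T_m>B^p$.

For fixed $m$, fixed constants and $\epsilon_f=\epsilon_g=\epsilon$, condition (3) holds for all small $\epsilon$. For $m=1$, it only asks that $H\ge2^8$ and $Q_g\ge2^{17}$. In that range, a schedule of cost $T$ that solves all instances must satisfy

$$
\epsilon_f\epsilon_g\ge 2^{-17}\,\frac{\Delta L_gD^2}{T^2}\quad\text{(smooth)},
\qquad
\epsilon_f\epsilon_g\ge 2^{-17}\,\frac{\Delta C_gD}{\sqrt T}\quad\text{(Lipschitz)}.
$$

Thus the whole trade-off between the two levels that appears in analyses of regularization is necessary for schedules.

The proof, in Appendix B, has three parts.

First, we view the coordinates of a box as divisible items in a knapsack. Increasing a coordinate lowers $f$ and raises $g$. These two changes are the value and the weight of the item.

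Second, a schedule cannot detect scale. If an interval and both gradients on it are multiplied by the same factor, the trajectory in that coordinate is multiplied by that factor too. The schedule therefore takes the same fraction of a large item as of a small copy of it.

Third, we attach one small item to a zero-chain. At the unseen end of the chain this item has no weight, so the optimal solution takes all of it. The schedule still sees its weight and treats it like its large copies, which it must mostly leave out in the other instances. It can try to make up the lost value with small fractions of other items. The recursion (2) sets the item sizes so that this fails.

The same construction limits schemes that delegate subproblems to an adaptive inner solver and rely only on its accuracy. A *reduction with tolerance $\eta$* is defined as in Definition 3.1, except that $\partial g$ is replaced by solver calls $\mathcal S_{\alpha,\lambda,\sigma}$. The parameters $\alpha,\lambda,\sigma\ge0$ of each call are fixed in advance. On input $v$, the solver may return any point of $\mathcal Z$ that minimizes

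$$
\alpha f(x)+\lambda g(x)+\tfrac\sigma2\|x-v\|^2
$$

over $\mathcal Z$ up to an additive error $\lambda\eta$.

**Theorem 4.2.** Suppose that $\Lambda\ge2^8$ and $\eta\ge2^9m\epsilon_g/\Lambda$. There are $m+1$ instances satisfying Assumption 3.1, with linear objectives on a common box, and valid solver answers, such that every reduction with tolerance $\eta$ solves at most one of them. The number of solver calls is unrestricted.

**Remark 4.1.** The instances of Theorem 4.1 share $\mathcal Z$, $f$ and $g^*$. The bound therefore holds even if the schedules are designed with full knowledge of these data. It also shows that a randomly drawn schedule within the budget succeeds with probability at most $1/(m+1)$ on some instance.

## 5 Optimal methods with $m$ schedules

We now use the same sequence $(u_j)$ to design an algorithm. The proofs are in Appendix C.

### 5.1 The proposed algorithm

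Mix-BiO solves $m$ penalized problems independently. It then forms $m$ convex combinations with predetermined weights.

---

**Algorithm 1: Mix-BiO**

1. Set $\rho=(2H)^{1/u_m}$ and $\eta=\epsilon_g/(6m^2\rho)$. For $1\le i\le m$, set $\lambda_i=\Delta\rho^{-u_i}/\eta$.
2. For $1\le i\le m$, compute $x_i\in\mathcal Z$ with
$$
f(x_i)+\lambda_ig(x_i)\le\min_{\mathcal Z}\,(f+\lambda_ig)+\frac{\epsilon_f}2+\lambda_i\eta. \tag{4}
$$
3. For $1\le j\le m$, form the candidate
$$
z_j=\frac{\sum_{i=j}^m c_{j,i}\,x_i}{\sum_{i=j}^m c_{j,i}},\qquad c_{j,i}=\rho^{\,1-w_{j-1}(u_i)}.
$$
4. Among the candidates with $g(z_j)\le g(z_1)+\epsilon_g/2$, return one with the smallest value of $f$.

---

For $m=2$, the candidates are $z_2=x_2$ and

$$
z_1=\frac{x_1+\rho^{-1/2}x_2}{1+\rho^{-1/2}}.
$$

The point $x_2$ always meets the upper-level requirement. If it misses the lower-level requirement, then (4) forces $f(x_2)$ well below $f^*$. A small weight on $x_2$ then cancels the upper-level error of $x_1$. The general analysis repeats this argument along the list of candidates.

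**Lemma 5.1.** Under Assumption 3.1, Algorithm 1 returns an $(\epsilon_f,\epsilon_g)$-weak optimal solution, however the points in (4) are computed.

Since $\rho\le2\Lambda$, a tolerance of $\epsilon_g/(12m^2\Lambda)$ suffices for $m$ reductions. Theorem 4.2 is therefore tight up to a factor depending only on $m$.

### 5.2 Subroutines and total complexity

We use two standard results on minimizing a convex function $F$ over $\mathcal Z$ from the origin. Both methods are schedules and return a point of $\mathcal Z$.

**Lipschitz setting.** If $F$ is $C$-Lipschitz, the average of $K$ iterates of the projected subgradient method with step $D/(C\sqrt K)$ has error at most $CD/\sqrt K$ [5, Theorem 3.2].

**Smooth setting.** If $F$ has an $L$-Lipschitz gradient, $K$ iterations of projected FISTA with step $1/L$ give error at most $2LD^2/K^2$ [2, Theorem 4.4].

**Theorem 5.1.** In either setting, run the corresponding subroutine on each $f+\lambda_ig$ for

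$$
K=\left\lceil\max\{4Q_f,\ 24m^2\Lambda Q_g\}^{\,p}\right\rceil
$$

iterations. Then Mix-BiO returns an $(\epsilon_f,\epsilon_g)$-weak optimal solution using at most $2mK$ gradient calls in total and $2m$ function values. Each candidate is the output of a schedule, so $\mathsf T_m\le2mK$.

**Corollary 5.1.** Under condition (3),

$$
\mathsf T_m=\Theta\Big(Q_f^{\,p}+\big(H^{1/u_m}Q_g\big)^p\Big),
$$

where the implied constants depend only on $m$.

This gives the table in Section 1. Both theorems depend polynomially on $m$, so we can also let $m$ grow.

**Corollary 5.2.** Fix the problem constants, and let $\epsilon_f=\epsilon_g=\epsilon\to0$ and $m=m(\epsilon)$. Then $\mathsf T_m\le\epsilon^{-p}\log^{O(1)}(1/\epsilon)$ if and only if

$$
m=\Omega\left(\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)^2\right).
$$

## 6 Conclusion and future work

On general compact domains, no bounded number of schedules attains the near-optimal rates of [18]. For equal accuracies, we found the exact polynomial loss for each $m$. The feedback needed to remove this loss is small: one final choice among polylogarithmically many candidates suffices.

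Several questions remain open.

- Our upper and lower bounds differ by a polynomial in $m$, so they do not determine logarithmic factors when $m$ grows.
- For $m\ge2$, condition (3) excludes the regime $H^{1-1/u_m}\gg Q_g$, in which the upper level must be solved far more accurately than the lower level.
- The lower bound uses the product structure of a box. We make no claim for schedules designed only for Euclidean balls.
- Methods that feed real numbers back into their coefficients, as exact line search does, lie outside Theorem 4.1. Theorem 4.2 covers them only as black-box inner solvers.

## Appendix A. Proofs for Section 3

**Proof of Lemma 3.1.** By induction,

$$
w_j(u)=u-\sum_{i=1}^j(1+u_i-u)_+ .
$$

This function is continuous and piecewise linear, with slopes in $[1,j+1]$. Hence $u_{j+1}$ exists and is unique.

The inequality $w_{j+1}\le w_j$ is immediate. We have $w_0(u_0)=0$, and $w_j(u_j)=w_{j-1}(u_j)-1=0$ for $j\ge1$. Since $w_j(u_{j+1})=1$, the slope bound gives $u_{j+1}-u_j\ge1/(j+1)$. So the sequence increases to infinity, and $u_1=1$.

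For $u\ge0$, define

$$
S(u)=\sum_{i\ge1:\ u_i\le u}(1+u_i-u)_+ .
$$

If $u_j\le u<u_{j+1}$, then $S(u)=u-w_j(u)$ and $0\le w_j(u)<1$. Thus $(u-1)_+\le S(u)\le u$.

The contribution of index $i$ to $S$ is nonnegative, is supported on $[u_i,u_i+1]$, and has integral $1/2$. Therefore

$$
\frac{(u_m-1)^2}2\le\int_0^{u_m}S\le\frac m2\le\int_0^{u_m+1}S\le\frac{(u_m+1)^2}2 .
$$

Taking square roots gives $|u_m-\sqrt m|\le1$. ∎

## Appendix B. Proofs for Section 4

### B.1 The items

This subsection uses only the condition $\Lambda\ge2^8$. Set

$$
R=\frac{\Lambda}{2^8}\ge1,\qquad
\delta=\frac{2m\epsilon_g}{R},\qquad
P=\frac{(m+1)(m+2)}2,\qquad
r=\frac D{\sqrt{2P}} .
$$

By Lemma 3.1 and $u_m\ge1$, we have $m\le(u_m+1)^2\le4^{u_m}$. Hence $5P\le15m^2\le256^{u_m}$, and

$$
R^{u_m}=\frac H{256^{u_m}}\le\frac H{5P}. \tag{5}
$$

For each of the $P$ pairs $0\le j\le i\le m$, introduce a coordinate $t_{j,i}\in[0,\tau_{j,i}]$, where

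$$
\theta_{j,i}=R^{\,w_j(u_i)-u_i}\le1,\qquad \tau_{j,i}=r\sqrt{\theta_{j,i}}.
$$

This coordinate is the copy of item $i$ used by instance $j$. Write $s_{j,i}=t_{j,i}/\tau_{j,i}$ for its normalized value. The definitions give

$$
\sum_{j\le i}\tau_{j,i}^2\le\frac{D^2}2,\qquad
\frac{R^{w_j(u_i)}}{\tau_{j,i}^2}=\frac{R^{u_i}}{r^2},\qquad
\theta_{j,j}=R^{-u_j}. \tag{6}
$$

Note that the middle ratio does not depend on $j$.

The upper-level objective is

$$
f=-\frac{\Delta}{D^2}\sum_{j\le i}\tau_{j,i}\,t_{j,i}
=-\frac{\Delta}{2P}\sum_{j\le i}\theta_{j,i}\,s_{j,i}.
$$

It varies by at most $\Delta/2$ on the box, and $\|\nabla f\|\le\Delta/D$. It therefore meets the assumptions of both settings.

Call a vector $a=(a_0,\dots,a_m)$ *$j$-admissible* if $a_i\ge0$ for all $i\ge j$ and

$$
\delta\sum_{i>j}R^{w_j(u_i)}a_i\le\epsilon_g,
\qquad
\frac{\Delta}{2P}\Big(\theta_{j,j}-\sum_{i\ge j}\theta_{j,i}\,a_i\Big)\le\epsilon_f. \tag{7}
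$$

**Lemma B.1.** No vector is $j$-admissible for two different values of $j\in\{0,\dots,m\}$.

*Proof.* Suppose that $a$ is admissible for $j$ and for $k>j$. Let $i\ge k$. The first inequality of (7) for $j$, together with $w_j\ge w_{k-1}$, gives

$$
a_i\le\frac{R^{1-w_j(u_i)}}{2m}\le\frac{R^{1-w_{k-1}(u_i)}}{2m}.
$$

By the recursion (2),

$$
\theta_{k,i}\,a_i\le\frac1{2m}R^{\,1-u_i-(1+u_k-u_i)_+}\le\frac{R^{-u_k}}{2m}.
$$

There are at most $m$ indices $i\ge k$, because $k\ge1$. By (5) and (6),

$$
\frac{\Delta}{2P}\Big(\theta_{k,k}-\sum_{i\ge k}\theta_{k,i}\,a_i\Big)
\ge\frac{\Delta}{4P}R^{-u_k}
\ge\frac{\Delta}{4P}\cdot\frac{5P}{H}=\frac54\epsilon_f .
$$

This contradicts the second inequality of (7) for $k$. ∎

### B.2 The zero-chains

For an integer $N\ge1$, let $d=D/\sqrt{2N}$ and $\mathcal Y=[0,d]^N$. Define $h:\mathbb R^N\to\mathbb R$ by

$$
h(y)=
\begin{cases}
\dfrac52\Big(\dfrac N{d^2}\displaystyle\sum_{\ell=1}^N(y_{\ell-1}-y_\ell)^2-1\Big),\ \text{ with } y_0:=d, &\text{(smooth)},\\[10pt]
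-\dfrac5{2d}\displaystyle\min_{1\le \ell\le N}y_\ell&\text{(Lipschitz)}.
\end{cases}
$$

In the Lipschitz case, let $\partial h(y)=-\frac5{2d}e_\ell$, where $\ell$ is the smallest index attaining the minimum.

**Lemma B.2.** The function $h$ is convex and has the following properties.

1. We have $h(d\mathbf 1)=-5/2$, and $h(y)\ge0$ whenever $y_N=0$.
2. If $y$ is supported on its first $\ell$ coordinates, with $0\le\ell<N$, then $\partial h(y)$ is supported on its first $\ell+1$ coordinates.
3. In the smooth case, $h\ge-5/2$ and $\nabla h$ is $40N^2/D^2$-Lipschitz. In the Lipschitz case, $h$ is $4\sqrt N/D$-Lipschitz.

*Proof.* Convexity and the value at $d\mathbf 1$ follow from the formulas.

Consider the smooth case. If $y_N=0$, the $N$ differences sum to $d$, so their squares sum to at least $d^2/N$. Each partial derivative involves only one coordinate and its neighbors, which gives property 2. The sum of squares is nonnegative and has Hessian norm at most $8$. So $h\ge-5/2$, and the Hessian of $h$ has norm at most $20N/d^2=40N^2/D^2$.

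Consider the Lipschitz case. If $y_N=0$, then $\min_\ell y_\ell\le0$. If all coordinates after the $\ell$th vanish, the first minimizing index is at most $\ell+1$. Finally, $5/(2d)\le4\sqrt N/D$. ∎

### B.3 The hard instances

Assume (3), and take $N=\lfloor B^p\rfloor\ge1$. Let

$$
\mathcal Z=\prod_{j\le i}[0,\tau_{j,i}]\times\mathcal Y .
$$

By (6), its diameter is at most $D$. Define the smoothed hinge

$$
\phi(s)=
\begin{cases}
0,&s\le-1,\\
(s+1)^2/2,&-1\le s\le0,\\
s+1/2,&s\ge0.
\end{cases}
$$

It is nonnegative and convex, and its derivative is $1$-Lipschitz with values in $[0,1]$. For $0\le j\le m$, set

$$
q_j(t,y)=\phi(s_{j,j})+h(y),
$$

$$
g_j(t,y)=\delta\,\phi\big(q_j(t,y)\big)+\delta\sum_{i>j}R^{w_j(u_i)}\Big(\phi(s_{j,i})-\frac12\Big).
$$

The function $g_j$ is convex, because $\phi$ is convex and nondecreasing. For the same reason, applying the chain rule with $\partial h$ gives a subgradient of $g_j$. This is our oracle.

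**Lemma B.3.** Each $g_j$ satisfies the regularity assumption of its setting.

*Proof.* The definitions of $B$ and $\delta$ give $\epsilon_gQ_g=256B\delta$. This means $L_g=256B\delta/D^2$ in the smooth setting and $C_g=256B\delta/D$ in the Lipschitz setting. By (3) and (5),

$$
\frac{R^{u_i}}{r^2}\le\frac{2PR^{u_m}}{D^2}\le\frac{B}{D^2}\qquad(0\le i\le m). \tag{8}
$$

*Lipschitz setting.* By (6) and (8), the derivative of $g_j$ in $t_{j,i}$ has absolute value at most $\delta B\tau_{j,i}/D^2$. This includes $i=j$, since $R^{w_j(u_j)}=1$. The $t$-part of the subgradient therefore has norm at most $\delta B/D$. The $y$-part has norm at most $4\delta\sqrt N/D\le4\delta B/D$. So $g_j$ is Lipschitz with constant $5\delta B/D\le C_g$.

*Smooth setting.* Put $M=40B/D^2$. The two terms of $q_j$ use disjoint variables. By (6), (8), Lemma B.2 and $N^2\le B$, the gradient of $q_j$ is $M$-Lipschitz. Since $q_j\ge-5/2$ everywhere, the descent lemma gives

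$$
\|\nabla q_j\|^2\le2M\Big(q_j+\frac52\Big)\le5M\qquad\text{wherever } q_j\le0.
$$

Now follow the vector $\phi'(q_j)\nabla q_j$ along a line at unit speed. It is locally Lipschitz. The scalar $\phi'(q_j)$ is constant where $q_j>0$, and elsewhere it changes at rate at most $\|\nabla q_j\|$. So the derivative of the vector has norm at most $5M+M$ almost everywhere. Hence $\phi\circ q_j$ has a $6M$-Lipschitz gradient.

Each remaining term of $g_j$ depends on its own separate coordinate. By (6) and (8), it has a $\delta M$-Lipschitz derivative. Thus $\nabla g_j$ is Lipschitz with constant $6\delta M=240B\delta/D^2\le L_g$. ∎

**Lemma B.4.** We have $\min_{\mathcal Z}g_j=0$. If a weak optimal solution of instance $j$ has $s_{j,i}=a_i$ for all $i\ge j$, then $a$ is $j$-admissible.

*Proof.* On $\mathcal Z$,

$$
g_j\ge\delta\sum_{i>j}R^{w_j(u_i)}s_{j,i}\ge0. \tag{9}
$$

Let $x^\circ$ have $y=d\mathbf 1$, $t_{j,i}=0$ for $i>j$, and every other $t$-coordinate at its upper endpoint. Then $q_j(x^\circ)=\frac32-\frac52=-1$, so $g_j(x^\circ)=0$. Hence $g^*=0$ and $f^*\le f(x^\circ)$.

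For $x\in\mathcal Z$, the coordinates belonging to other instances contribute nonnegatively to $f(x)-f(x^\circ)$. Therefore

$$
f(x)-f^*\ge f(x)-f(x^\circ)\ge\frac{\Delta}{2P}\Big(\theta_{j,j}-\sum_{i\ge j}\theta_{j,i}\,s_{j,i}\Big). \tag{10}
$$

Inequalities (9) and (10) give (7), and membership in $\mathcal Z$ gives $a_i\ge0$. ∎

### B.4 Proofs of Theorems 4.1 and 4.2

**Lemma B.5.** Fix a schedule with at most $N$ calls to $\partial g$. There is a vector $a\in\mathbb R^{m+1}$ such that, for all $j\le i$, the output on instance $j$ satisfies $\hat t_{j,i}=\tau_{j,i}a_i$.

*Proof.* Run the schedule on instance $j$, and consider first the $y$-parts of the computed vectors. The $y$-part of $\nabla f$ is zero. Projection onto $\mathcal Z$ keeps zero coordinates at zero. The $y$-part of $\partial g_j$ is a multiple of $\partial h$.

By Lemma B.2 and induction, the $y$-part of the $\ell$th query to $\partial g_j$ is supported on its first $\ell-1$ coordinates. Every such query therefore has $y_N=0$. At these queries $q_j\ge0$, and so $\phi'(q_j)=1$.

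Now fix $i\ge j$, and suppose that the $(j,i)$-coordinate of a query is $\tau_{j,i}s$. By (6), the $(j,i)$-coordinate of the answer is $\tau_{j,i}\,\omega(s)$, where

$$
\omega(s)=
\begin{cases}
-\Delta/D^2&\text{for }\partial f,\\
\delta R^{u_i}r^{-2}\,\phi'(s)&\text{for }\partial g,\\
\min\{1,s_+\}&\text{for }\Pi_{\mathcal Z}.
\end{cases}
$$

For $i=j$, the middle formula uses $\phi'(q_j)=1$.

These three scalar maps depend on $i$ but not on $j$. Let $a_i$ be the output of the schedule when it is run on real numbers, with these maps as its operators. By induction over the instructions, the $(j,i)$-coordinate of every computed vector is $\tau_{j,i}$ times the corresponding scalar. The same holds for the output. ∎

**Proof of Theorem 4.1.** Lemmas B.3 and B.4, with the properties of $f$ and $\mathcal Z$ noted above, give the first claim.

A schedule with at most $B^p$ calls to $\partial g$ makes at most $N$ such calls. Let $a$ be its vector from Lemma B.5. If the schedule solves instance $j$, then $a$ is $j$-admissible by Lemma B.4. By Lemma B.1, this happens for at most one $j$. Any $m$ such schedules therefore leave one of the $m+1$ instances unsolved. ∎

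**Proof of Theorem 4.2.** Use the box $\prod_{j\le i}[0,\tau_{j,i}]$ and the function $f$ of Section B.1, without the variables $y$. Define the linear functions

$$
g_j=\delta\sum_{i>j}R^{w_j(u_i)}s_{j,i},\qquad \bar g_j=g_j+\delta s_{j,j}.
$$

On the box, $0\le\bar g_j-g_j\le\delta=2^9m\epsilon_g/\Lambda\le\eta$. An exact minimizer of a subproblem with $\bar g_j$ in place of $g_j$ is therefore a valid solver answer. That subproblem is separable, and we let the solver return its coordinatewise smallest minimizer.

Suppose that the input has $(j,i)$-coordinate $\tau_{j,i}s'$. By (6), the normalized coordinate of the answer is the smallest minimizer over $s\in[0,1]$ of

$$
\tau_{j,i}^2\left[\Big(-\frac{\alpha\Delta}{D^2}+\frac{\lambda\delta R^{u_i}}{r^2}\Big)s+\frac\sigma2(s-s')^2\right].
$$

This minimizer does not depend on $j$. The induction in Lemma B.5 then gives one vector $a$ that describes the outputs on all instances.

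Inequalities (9) and (10) hold for the present $g_j$, with the same $t$-coordinates for $x^\circ$. So solving instance $j$ makes $a$ $j$-admissible, and Lemma B.1 completes the proof. ∎

## Appendix C. Proofs for Section 5

**Proof of Lemma 5.1.** Put $\gamma_i=(g(x_i)-g^*)/\eta\ge0$. Comparing with an optimal solution of (1) in (4) gives

$$
f(x_i)-f^*-\frac{\epsilon_f}2\le\Delta\rho^{-u_i}(1-\gamma_i). \tag{11}
$$

The left side is at least $-\frac32\Delta$, by Assumption 3.1 and $\epsilon_f\le\Delta$. Hence

$$
\gamma_i\le1+\tfrac32\rho^{u_i}\le\tfrac52\rho^{u_i}. \tag{12}
$$

We have $z_m=x_m$ and $\Delta\rho^{-u_m}=\epsilon_f/2$, so (11) shows that $f(z_m)\le f^*+\epsilon_f$. Let $J$ be the first index with $f(z_J)\le f^*+\epsilon_f$.

By (2) and Lemma 3.1, $c_{j,j}=1$ and $0<c_{j,i}\le1$ for $i\ge j$. Define

$$
G_j=\sum_{i\ge j}c_{j,i}\gamma_i .
$$

The denominator of $z_j$ is at least one, so convexity gives $g(z_j)-g^*\le\eta G_j$. Since $c_{1,i}=\rho^{1-u_i}$, inequality (12) gives $G_1\le\frac52m\rho$.

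Let $j<J$, so that $f(z_j)>f^*+\epsilon_f/2$. Average (11) with the weights $c_{j,i}$ and use the convexity of $f$. The resulting right side must be positive, which means

$$
\sum_{i\ge j}c_{j,i}\rho^{-u_i}\gamma_i<\sum_{i\ge j}c_{j,i}\rho^{-u_i}\le m\rho^{-u_j}. \tag{13}
$$

For $i>j$, the recursion (2) gives

$$
c_{j+1,i}=c_{j,i}\,\rho^{(1+u_j-u_i)_+}\le c_{j,i}\big(1+\rho^{1+u_j-u_i}\big).
$$

Multiplying by $\gamma_i$, summing over $i>j$, and applying (13) yields $G_{j+1}\le G_j+m\rho$.

It follows that $G_1$ and $G_J$ are both at most $(m+\frac32)m\rho\le3m^2\rho$. By the choice of $\eta$,

$$
g(z_1)\le g^*+\frac{\epsilon_g}2,\qquad g(z_J)\le g^*+\frac{\epsilon_g}2 .
$$

Since $g(z_1)\ge g^*$, the candidate $z_J$ passes the test in step 4. The returned point $\hat x\in\mathcal Z$ therefore satisfies

$$
f(\hat x)\le f(z_J)\le f^*+\epsilon_f,\qquad g(\hat x)\le g(z_1)+\frac{\epsilon_g}2\le g^*+\epsilon_g. \qquad\blacksquare
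$$

**Proof of Theorem 5.1.** The function $f+\lambda_ig$ has smoothness constant $L_f+\lambda_iL_g$, or Lipschitz constant $C_f+\lambda_iC_g$. In both settings, the error of the subroutine is at most

$$
\frac{2(\epsilon_fQ_f+\lambda_i\epsilon_gQ_g)}{K^{1/p}}
\le\frac{\epsilon_f}2+\frac{\lambda_i\epsilon_g}{12m^2\Lambda}
\le\frac{\epsilon_f}2+\lambda_i\eta,
$$

where the last step uses $\rho\le2\Lambda$. So (4) holds and Lemma 5.1 applies.

Each of the $m$ runs makes at most $2K$ gradient calls. All coefficients in steps 1–3 depend only on $m$, the problem constants and the accuracies. Each $z_j$ is thus the output of a schedule of cost at most $2mK$. ∎

**Proof of Corollary 5.1.** Theorem 5.1 gives the upper bound, and Theorem 4.1 gives $\mathsf T_m>B^p\ge1$. It remains to show that $\mathsf T_m=\Omega(Q_f^p)$. This is the single-level argument used in [18].

If $Q_f<40$, the claim follows from $\mathsf T_m\ge1$. Otherwise take $N=\lfloor(Q_f/40)^p\rfloor$, $\mathcal Z=\mathcal Y$, $f=\epsilon_fh$ and $g=0$. This instance satisfies the assumptions, by Lemma B.2 and because $f^*=\min_{\mathcal Z}f$. By the same lemma, every schedule of cost less than $N$ outputs a point with $y_N=0$. Its upper-level error is at least $\frac52\epsilon_f$. Thus $\mathsf T_m\ge N$. ∎

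**Proof of Corollary 5.2.** Write $\kappa=\log(1/\epsilon)$ and $m_*=(\kappa/\log\kappa)^2$. Each of $H,Q_f,Q_g$ is a constant multiple of $1/\epsilon$.

Suppose that $m\ge cm_*$ for some constant $c>0$ and all small $\epsilon$. Since $\mathsf T_m$ is nonincreasing in $m$, we may replace $m$ by $\lceil cm_*\rceil$. Lemma 3.1 then gives $\log\Lambda=(\log H)/u_m=O(\log\kappa)$. Both $m$ and $\Lambda$ are at most $\kappa^{O(1)}$, so Theorem 5.1 gives $\mathsf T_m\le\epsilon^{-p}\kappa^{O(1)}$.

Otherwise, $m/m_*\to0$ along some sequence $\epsilon\to0$. Since $u_m\le2\sqrt m$, along this sequence

$$
\frac{\log\Lambda}{\log\kappa}\ge\frac{\log H}{2\sqrt m\,\log\kappa}\longrightarrow\infty,
$$

while eventually $m\le\kappa^2$. So $\Lambda/m$ outgrows every power of $\kappa$, and condition (3) eventually holds. By Theorem 4.1, $\epsilon^p\,\mathsf T_m$ also outgrows every power of $\kappa$. ∎
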